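# No constant relaxation factor guarantees acceleration of the projection and contraction method or of steepest descent, even for random data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection and contraction method multiplies a self-adaptive coefficient by a constant $\gamma\in(0,2)$. On unconstrained skew-adjoint linear problems, it tends to relaxed steepest descent as its prediction step grows. For $\gamma<1$, experiments suggest that relaxed steepest descent is accelerated from almost every starting point. We prove that there is no such general acceleration. For every $\gamma\in(0,2)$, we construct problems of arbitrarily large condition number $\kappa$ on which both methods need $\Omega(\kappa\log(1/\theta))$ iterations to reach a small relative residual $\theta$. In the skew-adjoint case, $\kappa$ refers to the normal equations. The bound holds for every constant prediction step and on an open cone of initial residuals independent of $\kappa$. For suitable eigenvalue multiplicities in dimension $d$, it holds for Gaussian data with probability $1-e^{-\Omega(d)}$. Three distinct eigenvalues suffice, one of which is tuned to $\gamma$. In contrast, with two eigenvalues, $\gamma<1$, Gaussian data and a sufficiently large prediction step, $O(\sqrt\kappa)$ iterations suffice at any fixed dimension, accuracy and confidence.

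**Keywords:** variational inequality; projection and contraction method; relaxed steepest descent; lower bound; Hilbert space

**Mathematics Subject Classification:** 47J20, 65K15, 65F10, 37C29

## 1. Introduction

Given a closed convex set $C\neq\emptyset$ in a real Hilbert space $H$ and a mapping $F:H\to H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

A standard solver for monotone $F$ is the projection and contraction method of He [1]:

$$\begin{cases}y_n=P_C(x_n-\tau F(x_n)),\\ d_n=x_n-y_n-\tau(F(x_n)-F(y_n)),\\ x_{n+1}=x_n-\gamma\beta_nd_n,\qquad \beta_n=\langle x_n-y_n,d_n\rangle/\|d_n\|^2,\end{cases}\tag{1.2}$$

where $\gamma\in(0,2)$. Its inertial version [2] and its golden ratio version [3] keep the product of a constant $\gamma$ and a self-adaptive $\beta_n$. Xue, Song and Wang [4] questioned this design. In an anchored variant, they replaced the product by numbers in $(0,1)$ given in advance, and they reported faster convergence. This raises the question of whether the traditional product has a real limitation, or whether a good choice of $\gamma$ and $\tau$ already makes it fast.

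The basic test case is $C=H$ and $F(x)=Mx+q$ with $M$ skew-adjoint and invertible, as in bilinear saddle point problems. Here (1.2) converges for every $\tau>0$. With $A=-M^2$, the residuals $g_n=F(x_n)$ satisfy

$$g_{n+1}=g_n-t_n(A+\tau^{-1}M)g_n,\qquad t_n=\frac{\gamma\|g_n\|^2}{\langle Ag_n,g_n\rangle+\tau^{-2}\|g_n\|^2}.\tag{1.3}$$

For $\tau=\infty$, this recursion makes sense for every positive definite $A$. It is then steepest descent with the exact line search step multiplied by $\gamma$. Write $\kappa=\|A\|\|A^{-1}\|$.

For $\gamma=1$, steepest descent settles into a slow zigzag [5, 6]. Prescribed Chebyshev steps reduce the iteration count from order $\kappa$ to order $\sqrt\kappa$ [7], and prescribed steps also accelerate the extragradient method on biaffine problems [8]. These schedules use spectral bounds.

A constant $\gamma<1$ appears to give acceleration without such information. The effect was studied by Kozjakin and Krasnosel'skii [9]. Pronzato, Wynn and Zhigljavsky found large gains through an analysis in dimension two and experiments in higher dimensions; see [10, Chapter 7] and [6, Remark 3]. The irregular dynamics of relaxed and related gradient methods is investigated further in [11–13].

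The usual worst-case example does not decide the matter. It is a two-component orbit, which is unstable when $\gamma<1$ and $\kappa$ is large. To our knowledge, no earlier result decides whether a constant $\gamma<1$ improves the order $\kappa$ for every matrix and almost every starting point. We prove the following.

(1) For every $\gamma\in(0,2)$, the order $\kappa$ occurs on open sets of spectra and initial residuals, simultaneously for all $\tau\in(0,\infty]$ (Theorem 3.1). For steepest descent, any positive definite matrix can be turned into such an example by adjoining two small eigenvalues.

(2) For suitable matrices, the lower bound holds with overwhelming probability for Gaussian data. On these problems, coefficients in $(0,1)$ given in advance from spectral bounds beat every constant choice of $\gamma$ and $\tau$ by a factor of order $\sqrt\kappa$ (Section 4).

(3) With only two distinct eigenvalues, every $\gamma\in(0,1)$ gives the order $\sqrt\kappa$ in probability, at fixed dimension and accuracy and for sufficiently large $\tau$ (Theorem 3.2). Thus the planar case is exceptional.

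The idea of creating an attracting region near a nearly closed chain of saddle connections comes from the theory of homoclinic bifurcations [14, 15]. Our task is to find such a chain in (1.3) for each fixed $\gamma$, with a single eigenvalue as the only free parameter.

## 2. Preliminaries

The letters $c,K$ denote positive constants, which may change from line to line. For $\varepsilon\in(0,1)$ and $\gamma\ne1$, consider (1.3) with $\tau=\infty$ and the singular matrix $\operatorname{diag}(0,\varepsilon^2,1)$:

$$f(\xi)=\big(\xi_0,(1-\varepsilon^2t)\xi_1,(1-t)\xi_2\big),\qquad t=\frac{\gamma|\xi|^2}{\varepsilon^2\xi_1^2+\xi_2^2}.\tag{2.1}$$

Since $\langle f(\xi),\xi\rangle=(1-\gamma)|\xi|^2$, this defines an analytic map of the projective plane outside the point $O=[1:0:0]$. The map commutes with sign changes of the coordinates. We identify points that differ by such changes and denote the resulting triangle by $\Delta$. Local computations use a convenient choice of signs.

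We use the coordinates $(u,v)=(\xi_1,\xi_2)/\xi_0$, and also

$$z=\frac{\xi_0^2}{\xi_0^2+\xi_1^2},\qquad y=\frac{\xi_2}{\sqrt{\xi_0^2+\xi_1^2}}.$$

In the latter coordinates,

$$f(z,y)=\Big(\frac zD,\frac{(1-t)y}{\sqrt D}\Big),\quad t=\frac{\gamma(1+y^2)}{\varepsilon^2(1-z)+y^2},\quad D=z+(1-z)(1-\varepsilon^2t)^2.\tag{2.2}$$

On the invariant line $u=0$, the map is

$$T(v)=(1-\gamma)v-\gamma/v.$$

At $\bar v=\sqrt{\gamma/(2-\gamma)}$ we have $t=2$ and $T(\bar v)=-\bar v$. Hence $O_2=(0,\bar v)$ is fixed by $f^2$, with eigenvalues

$$\sigma=(1-2\varepsilon^2)^2,\qquad\Lambda=(3-2\gamma)^2.\tag{2.3}$$

It is a saddle when $\gamma<1$.

**Lemma 2.1.** *If $\gamma\in(0,1)$, the iterated preimages of $0$ under $T$ are dense in $\mathbb R$.*

*Proof.* In the circle coordinate $\arctan v$, the derivative of $T$ is

$$\frac{(1-\gamma)v^2+\gamma}{(1-\gamma)^2v^2+\gamma^2}\ge\min\Big\{\frac1\gamma,\frac1{1-\gamma}\Big\}>1.$$

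So every interval is eventually mapped onto the circle. ∎

**Lemma 2.2.** *Let $\gamma\in(0,1)$. There are $w_*>0$ and a function $E$, analytic near $[w_*,\infty)$, with $E(w_*)=0$, $E'>0$ and $E(\infty)=\infty$, such that the following holds. If $W\subset[w_*,\infty)$ is compact, $k$ is large and $|\varepsilon|\asymp(1-\gamma)^k$, then*

$$f^k\big(z,(1-\gamma)^{-k}w\big)=\big(z(1+O(k\varepsilon^2)),\,E(w)+O(k\varepsilon^2)\big)$$

*on a fixed complex neighborhood of $\{0\}\times W$. Complex $\varepsilon$ is allowed. For real data, these $k$ steps start with $y$ bounded away from zero and have $0<t<2$.*

*Proof.* While $|y|$ is bounded below, (2.2) multiplies $z$ by $1+O(\varepsilon^2)$ and sends $y$ to $T(y)+O(\varepsilon^2|y|)$. Writing $y_j=(1-\gamma)^{j-k}w_j$, we get

$$w_{j+1}=w_j-\gamma(1-\gamma)^{2(k-j)-1}/w_j+O(\varepsilon^2|w_j|).$$

For large $|w|$, the nonlinear terms and their derivatives have small sums. Omitting the error terms therefore changes $w_k$ by $O(k\varepsilon^2)$. For the same reason, $T^k((1-\gamma)^{-k}w)$ converges, with error $O((1-\gamma)^{2k})$, to the Koenigs function $E(w)=w+O(1/w)$. It satisfies $E((1-\gamma)w)=T(E(w))$.

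On $(0,\infty)$ we have $T'>0$ and $T(y)\le y-2\gamma$. The functional equation thus continues $E$ to the left, with $E'>0$, past a first zero $w_*$. A general $W$ is reduced to the case of large $w$ by splitting off a fixed number of final steps. Finally, $E(w_*/(1-\gamma))=\sqrt{\gamma/(1-\gamma)}$, and $\gamma(1+y^{-2})\le1$ to the right of this value. This gives the last assertion. ∎

**Lemma 2.3.** (See [15, 16].) *Consider an analytic family of planar maps with a hyperbolic saddle, whose stable eigenvalue may be zero.*

(i) *The local stable and unstable curves are analytic, also in the parameter. The local unstable curve depends continuously on the map.*

(ii) *Suppose the eigenvalues are $0<\sigma<1<\Lambda$, and take coordinates $(u,x)$ in which the stable curve is $x=0$ and the unstable curve is $u=0$. For each $N$, data $(u_0,x_N)$ in a small complex bidisc determine a unique orbit $(u_j,x_j)_{j=0}^N$ in that bidisc. It is holomorphic in the data and continuous in the parameter, and*

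$$u_N=\sigma^Nu_0e^{O(1)},\qquad x_0=\Lambda^{-N}x_Ne^{O(1)},$$

*with holomorphic exponents bounded independently of $N$.*

Part (ii) is Shilnikov's boundary value problem. The two formulas follow because the one-step factors are $\sigma e^{O(|u|+|x|)}$ and $\Lambda e^{O(|u|+|x|)}$, while $u_j$ and $x_{N-j}$ decay geometrically in $j$.

## 3. Main results

We study (1.3) under the following conditions, in which $\alpha,\nu,\rho>0$ and $U\subset\Delta$.

(A1) Either $\tau\in(0,\infty)$, $M$ is bounded, skew-adjoint and invertible, and $A=-M^2$; or $\tau=\infty$ and $A$ is bounded, self-adjoint, positive and invertible.

(A2) For some $\mu\in(0,\rho]$, the spectrum of $A$ lies in the union of the disjoint intervals

$$I_0=[\mu,2\mu],\quad I_1=[\nu-\rho,\nu+\rho],\quad I_2=[1-\rho,1],\quad I_3=[\alpha,1-\alpha].$$

(A3) With $P_i$ the spectral projection for $I_i$,

$$[\|P_0g_0\|:\|P_1g_0\|:\|P_2g_0\|]\in U,\qquad\|P_3g_0\|<\rho\|P_0g_0\|.$$

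Let $\mathcal N(\theta)$ be the first $n$ with $\|g_n\|\le\theta\|g_0\|$.

**Remark 3.1.** The lower bound follows once the steps $t_n$ are bounded independently of $\mu$. We therefore look for a trapping region of $f$ that avoids $O$. Its orbits will leave a saddle $O_1$, linger at $O_2$, pass close to $O$, and be thrown back towards $O_1$. Strong contraction at $O_1$ makes the return map almost one-dimensional, and we tune $\varepsilon$ so that this map fixes a critical point.

Through Lemma 3.3 we assume $\gamma\in(0,1)$. To construct $O_1$, put $y=\varepsilon\eta$ and

$$\vartheta=\frac\gamma{1-z+\eta^2},\qquad D_0=z+(1-z)(1-\vartheta)^2,\qquad Y=\frac{\eta\vartheta}{\sqrt{D_0}}.$$

The function $Y(0,\eta)=\gamma\eta/(\eta^2+1-\gamma)$ has a nondegenerate maximum $Y_c=\gamma/(2\eta_c)$ at $\eta_c=\sqrt{1-\gamma}$. There $\vartheta=\vartheta_c=\gamma/(2-\gamma)$. Near $(0,\eta_c)$, one step of (2.2) sends $y$ to $-\varepsilon^{-1}(Y+O(\varepsilon^2))$.

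Set $\varepsilon=(1-\gamma)^k/a$, where the parameter $a$ is near $a_c=w_*/Y_c$. By Lemma 2.2, the map $R=f^{k+1}$ has, up to sign, the form

$$R(z,\eta)=(zB_k,\,G_k/\varepsilon),\qquad B_k=D_0^{-1}+O(k\varepsilon^2),\qquad G_k=E(aY)+O(k\varepsilon^2).\tag{3.1}$$

This holds on a fixed complex neighborhood of $(z,\eta,a)=(0,\eta_c,a_c)$, so the estimates may be differentiated.

**Lemma 3.1.** *For large $k$, there are $a_k\to a_c$ and an analytic family of fixed points $O_1=(0,\eta(a))$ of $R$, defined for $a$ near $a_k$, with the following properties.*

(i) *The eigenvalue transverse to $z=0$ is $b(a)>1$. The other eigenvalue vanishes at $a_k$.*

(ii) *The function $\ell(a)=-2\log\sigma/\log b$ is strictly monotone, and $0<\ell\le K\varepsilon^2$ with $K$ depending only on $\gamma$.*

(iii) *Write $(0,\eta^{(j)})=R^j(0,\eta)$. On the basin of $\eta(a)$, the positive function*

$$\Psi(\eta)=(1+\varepsilon^4\eta^2)^2\prod_{j\ge0}\frac{B_k(0,\eta^{(j)})}{b}$$

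*has a nondegenerate real critical point $\eta_*(a)$, continuous in $a$.*

*Proof.* At $(0,\eta_c,a_c)$, the function $G=E(aY)$ satisfies $G=G_\eta=0$, $G_{\eta\eta}=-2c_0<0$ and $G_a>0$. By the implicit function theorem, the equations $G_k=\varepsilon\eta$ and $\partial_\eta G_k=0$ at $z=0$ have a solution $(\eta_k,a_k)\to(\eta_c,a_c)$. This fixed point continues analytically in $a$, and $b(a_k)\to(1-\vartheta_c)^{-2}>1$. This proves (i).

Let $c_1=-\partial_\eta\log D_0(0,\eta_c)$, which is nonzero. At $a_k$ we have $\eta'(a)=(G_a+o(1))/\varepsilon$, and so $(\log b)'=(c_1G_a+o(1))/\varepsilon$. The logarithmic derivative of $|\log\sigma|\sim4\varepsilon^2$ is bounded. Hence $\ell'(a_k)\ne0$, and (ii) follows.

At $a=a_k$, put $\eta=\eta_k+\varepsilon X/c_0$. On $z=0$, the map becomes $X\mapsto-X^2(1+o(1))$. Therefore

$$\frac{c_0}{c_1\varepsilon}\log\Psi\longrightarrow X-X^2-X^4-X^8-\cdots$$

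locally uniformly in $|X|<1$. The derivative of the limit has a simple zero in $(0,1/2)$. This zero persists for large $k$, and then for $a$ near $a_k$. ∎

**Lemma 3.2.** *For large $k$ and every $a$ near $a_k$, the branch $z>0$ of the unstable curve of $O_1$ contains a point with an iterate on the local stable curve of $O_2$. This iterate has $u\ne0$, and the contact has finite order in the parameter of the unstable curve.*

*Proof.* We first work at $a=a_k$.

*Step 1. A limiting map.* Direct expansion gives

$$D_0(Y^2-Y_c^2)=z(\gamma\vartheta-Y_c^2)-(1-z)(1+Y_c^2)(\vartheta-\vartheta_c)^2,$$

$$\gamma\vartheta_c-Y_c^2=\frac{\gamma^2(2-3\gamma)}{4(1-\gamma)(2-\gamma)}.$$

Put $s=\sqrt z$ if $\gamma\ne2/3$, and $s=z$ if $\gamma=2/3$. The Taylor expansion of $G$ in $(s,\eta)$ then begins with

$$-c_0(\eta-\eta_c-r_1s)(\eta-\eta_c-r_2s),$$

where $r_1,r_2\in\mathbb C$ are distinct and nonzero. Indeed, $r_2=-r_1\neq0$ in the first case. In the second, $r_1=1/(2\eta_c)$ and $r_2=-1/(6\eta_c)$.

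By (3.1), $\eta_k-\eta_c=O(k\varepsilon^2)$, so $\partial_sG_k(0,\eta_k)=o(\varepsilon)$ in both cases. Rescale by $s=\varepsilon\omega/c_0$ and $\eta=\eta_k+\varepsilon X/c_0$. Then $R$ converges locally uniformly to

$$(\omega,X)\mapsto\big(b_0\omega,\,-(X-r_1\omega)(X-r_2\omega)\big),\qquad b_0>1.$$

The unstable curve of this map is the graph of a function satisfying

$$X(b_0\omega)=-(X(\omega)-r_1\omega)(X(\omega)-r_2\omega),\qquad X(\omega)=O(\omega^2)\ \text{ at }0.\tag{3.2}$$

The functional equation extends $X$ to an entire function.

*Step 2. The ratio $X(\omega)/\omega$ is unbounded as $\omega\to+\infty$.* Suppose otherwise. By (3.2) and continuity, one of its two factors is then bounded for large positive $\omega$, say $Z(\omega)=X(\omega)-r_1\omega$. It satisfies

$$Z(\omega)=\frac{r_1b_0\omega+Z(b_0\omega)+Z(\omega)^2}{(r_2-r_1)\omega}.$$

Fix a sufficiently large ball in the supremum norm. For large $r$, the right side is a contraction of that ball, both for functions on $(r,\infty)$ and for holomorphic functions on $|\omega|>r$. The two fixed points agree on $(r,\infty)$. By the identity theorem, the entire function $Z$ is bounded, hence constant. This contradicts $Z'(0)=-r_1\ne0$.

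*Step 3. The unstable curve spreads out.* Take a small fixed box $0\le s\le\delta_0$, $|\eta-\eta_k|\le\delta_0$. In it, Taylor's formula gives, for large $k$,

$$|X^+|\ge X^2/2-K(1+\omega)^2,\qquad0\le\omega^+\le K\omega,$$

where $+$ denotes the image under $R$. For a large constant $L\geq 8$, the inequality $|X|\ge L(1+\omega)$ is therefore preserved and implies $|X^+|\ge X^2/4$.

By Step 2 and Lemma 2.3(i), the unstable curve contains an arc from $O_1$ to a point satisfying this inequality, and $(\omega,X)$ is bounded on the arc uniformly in $k$. The images of the arc first leave the box after $j=O(\log\log(1/\varepsilon))$ returns. Up to that time, $s=O(K^j\varepsilon)=o(1)$.

Thus an arc of the unstable curve runs inside the box from $O_1$ to $|\eta-\eta_k|=\delta_0$, with $s=o(1)$. On its next image, $y=G_k$ runs from $o(1)$ to a value below $-c_0\delta_0^2/3$.

Choose a small closed interval $J$ centered at $\bar v$ on which $T<0$ and $T'>1$. Pull a slightly larger interval back along the positive increasing branch of $T$ until it lies far to the right, and then once along $-T$. This gives a compact subinterval of $(0,c_0\delta_0^2/3)$ that covers $J$ after a fixed number of steps. During these steps, $f$ changes $y$ according to $T$, up to $O(\varepsilon^2)$.

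Hence, for large $k$, an iterate of an arc of the unstable curve crosses the strip $\{|y|\in J\}$ completely, with $0<z<1$. This remains true for $a$ near $a_k$.

*Step 4. The connection.* For small $\varepsilon$ and all $z\in[0,1]$, each side of the strip is mapped strictly beyond the opposite side. By taking nested subarcs, we find a point of the crossing arc whose orbit never leaves the strip.

Along such an orbit, $u$ is nonzero and decays geometrically. Its limit set is invariant under $|T|$ and lies in $J$, so the orbit converges to $O_2$.

These points form a nonempty proper closed subset of the arc. Take a boundary point of that subset. Its orbit stays in the interior of the strip. If an iterate of a whole neighborhood in the arc lay on the local stable curve, the point would be interior to the subset. By analyticity, the contact therefore has finite order. ∎

**Lemma 3.3.** *For every $\alpha\in(0,1/2)$, there are $\varepsilon\in(0,\sqrt\alpha)$, an integer $p\geq1$ and a nonempty open set $U\subset\Delta$ such that $\xi_0\ne0$ on $\overline U$, the sets $f^j(\overline U)$ avoid $O$, and $f^p(\overline U)\subset U$. Moreover, the steps of every orbit starting in $\overline U$ satisfy*

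$$\max_{\lambda\in[\alpha,1-\alpha]}\ \prod_{j<p}|1-t_j\lambda|\le\frac12.\tag{3.3}$$

*Proof.* Fix $k$ large in terms of $\gamma$ and $\alpha$.

*Step 1. Coordinates near the saddles.* Write the local unstable curve of $O_1$ as a graph over $z$, and let $h$ be the vertical displacement from it. Linearize the dynamics on the curve by an analytic coordinate $\zeta=z+O(z^2)$. Since $\zeta=0$ and $h=0$ are invariant,

$$R(\zeta,h)=\big(b\zeta(1+O(h)),\,hS(\zeta,h)\big),\tag{3.4}$$

where $S(0,0)=0$ at $a=a_k$. Let $s_0\in(0,1/2)$ be a number that will be specified in Step 5 in terms of $\gamma$ and $k$ alone. Choose a complex bidisc $V=\{|\zeta|,|h|<r\}$ and an interval $I$ around $a_k$ on which $|S|\le s_0$.

Near $O_2$, use coordinates $(u,x)$, where $x=v-\phi(u)$ and $v=\phi(u)$ is the stable curve. The function $\phi$ is even. Make this neighborhood so small that $|t-2|\le\alpha$ in both steps of $f^2$.

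By Lemma 3.2, each $a\in I$ has a point $\zeta_*\in(0,r/10)$ at which the $x$-coordinate $\mathcal X(\zeta,a)$ of some iterate of $(\zeta,0)$ has a zero of finite order $m$, with $u\ne0$. The same iterate and the same $m$ serve for uncountably many $a$. Take one of these pairs $(\zeta_*,a)$ that is a condensation point. Near it, $\partial_\zeta^{m-1}\mathcal X=0$ is an analytic graph, and the lower derivatives vanish on that graph by the identity theorem.

After replacing $I$ by a compact subinterval, we may therefore assume that $\zeta_*(a)$ is analytic and $\mathcal X=\pm\chi^m$, where $\chi$ is an analytic coordinate centered at $\zeta_*$.

By Lemma 2.1, there is a small $x_*\ne0$ of this sign such that $(0,x_*)$ reaches $O$ after some number $j_0$ of steps. Near this point, with the image written in the coordinates $(u,v)$,

$$f^{j_0}(u,x)=\big(c_2u,\,c_3(x-x_*)\big)+O(|u|^2+|x-x_*|^2).\tag{3.5}$$

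Here $c_3\ne0$ because $T'>0$. Also $c_2=\prod_{j<j_0}(1-\varepsilon^2t_j)$, where the $t_j$ do not depend on $a$. Shrink $I$ so that $c_2\ne0$.

All estimates below are uniform on $I$ as a new integer $N$ tends to infinity.

*Step 2. Passing $O_2$ and $O$.* Let $x$ range over a small complex disc around $x_*$. We seek an orbit from the unstable curve of $O_1$ that has this $x$-coordinate after $N$ iterations of $f^2$ near $O_2$. By Lemma 2.3(ii), it suffices to solve

$$\chi=(\pm x\Lambda^{-N})^{1/m}e^{O(1)},$$

where the exponent is holomorphic in $(\chi,x)$. The right side is a contraction in $\chi$ for large $N$. We obtain a holomorphic starting value $\zeta_N(x)\to\zeta_*$ and a holomorphic final coordinate $u_N(x)$ with $|u_N(x)|\asymp\sigma^N$. Both are real for real $x$ and continuous in $a$. Moreover, $\zeta_N'\ne0$, since iteration recovers $x$ from $\zeta_N(x)$.

Put $\delta=c_2u_N(x_*)$, so that $|\delta|\asymp\sigma^N$. For $\eta$ in a small complex disc around $\eta_*(a)$, put

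$$x=x_*+\delta\varepsilon^3\eta/c_3.$$

By Cauchy's estimate and (3.5), the orbit arrives at $(u,v)=\delta(1,\varepsilon^3\eta)+O(\delta^2)$. One more step of (2.1) gives, up to sign,

$$z=\gamma^{-2}\delta^2(1+\varepsilon^4\eta^2)^2(1+O(\delta)),\qquad y=\varepsilon\eta+O(\delta).\tag{3.6}$$

*Step 3. Returning past $O_1$.* Follow (3.6) by $n$ applications of $R$, and denote the complete return map by $Q=(Q_1,Q_2)=f^p$. Take $n=\lfloor N\bar\ell\rfloor$, where $\bar\ell$ lies strictly between the values of $\ell$ at the ends of $I$. The continuous function

$$\Gamma_N(a)=\frac{b^n\delta^2\Psi(\eta_*)}{\gamma^2\zeta_*}$$

satisfies $\log\Gamma_N=(n-N\ell(a))\log b+O(1)$. It tends to $0$ at one end of $I$ and to $\infty$ at the other. Restrict $a$ to a subinterval on which $\Gamma_N$ lies in $[1/2,2]$ and takes both endpoint values.

A fixed number of returns brings (3.6) into $V$. Inside $V$, the coordinate $h$ decreases geometrically, so the factors $1+O(h)$ in (3.4) form a uniformly convergent product. Each fixed factor tends to its value on $z=0$. Consequently,

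$$Q_1(\zeta_N(x),0)=\gamma^{-2}b^n\delta^2\big(\Psi(\eta)+o(1)\big)\tag{3.7}$$

uniformly on the disc. If the disc is small enough that $|\Psi|\le2\Psi(\eta_*)$, the same estimate at intermediate times gives $|\zeta|\le5\zeta_*<r$. So the orbit does stay in $V$.

*Step 4. A fixed critical point.* By Lemma 3.1(iii), the holomorphic function (3.7) has a simple real critical point $\eta_*+o(1)$, continuous in $a$. Let $\hat\zeta=\zeta_*+o(1)$ be its starting value. Then $Q_1(\hat\zeta,0)/\hat\zeta=\Gamma_N(a)(1+o(1))$. The intermediate value theorem gives a parameter $a$ for which

$$Q_1(\hat\zeta,0)=\hat\zeta,\qquad\partial_\zeta Q_1(\hat\zeta,0)=0.\tag{3.8}$$

*Step 5. Trapping.* The map $Q$ consists of $N$ applications of $f^2$ near $O_2$, $n\asymp N$ applications of $R$, one step at distance comparable to $|\delta|$ from $O$, and a fixed number of other steps. The first two derivatives of the step near $O$ are bounded by a fixed power of $1/|\delta|$.

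By the chain rule, there is $K_1$ with the following property for large $N$. Orbits starting within $e^{-K_1N}$ of $(\hat\zeta,0)$ stay within $o(|\delta|)$ of its orbit, and the first two derivatives of $Q$ at these starting points are bounded by $e^{K_1N}$. The fixed transitions contribute only constant factors. Thus $K_1$, and the constants in $n\asymp N$, depend only on $\gamma$ and $k$.

We can therefore choose $s_0$ in Step 1 so that $s_0^n=o(e^{-4K_1N})$. Let

$$U=\{|\zeta-\hat\zeta|<e^{-2K_1N},\ |h|<e^{-4K_1N}\}.$$

On $\overline U$, (3.8) gives $|Q_1-\hat\zeta|\le2e^{-3K_1N}$, and (3.4) gives $|Q_2|=O(s_0^n)$. Hence $Q(\overline U)\subset U$ for large $N$.

It remains to prove (3.3). Let $\lambda\in[\alpha,1-\alpha]$. Each of the $2N$ steps near $O_2$ contributes a factor at most $1-\alpha$. Each application of $R$ contributes at most $\varepsilon^{-2}$, by Lemma 2.2. The step near $O$ contributes $O(\sigma^{-2N})$. By Lemma 3.1(ii), the logarithm of the product is at most

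$$N\big(-2\alpha+K\varepsilon^2\log(1/\varepsilon)\big)+O(1),$$

with $K$ depending only on $\gamma$. Since $k$ was chosen large, this tends to $-\infty$. Fixing a large $N$ finishes the proof. ∎

We can now prove the lower bound.

**Theorem 3.1.** *Let $\gamma\in(0,2)$ and $\alpha\in(0,1/2)$. There are $\nu\in(0,\alpha)$, constants $\rho,c,K>0$ and a nonempty open set $U\subset\Delta$, all depending only on $\gamma$ and $\alpha$, such that* (A1)–(A3) *imply*

$$\|g_n\|\ge c\,e^{-K\mu n}\|g_0\|,\quad\forall n\ge0.$$

*In particular, $\mathcal N(\theta)\ge K^{-1}\kappa\log(c/\theta)$ for every $\theta\in(0,c)$ and every $\tau\in(0,\infty]$.*

*Proof.* Put $B=A+\tau^{-1}M$, with $B=A$ if $\tau=\infty$. This operator is normal and commutes with each $P_i$.

*Case 1: $\gamma\ne1$.* For $\gamma<1$, take $\varepsilon,p,U$ from Lemma 3.3. For $\gamma>1$, the point $O_2$ is attracting by (2.3) and has $t=2$. The conclusions of Lemma 3.3 then hold for any $\varepsilon<\sqrt\alpha$, a small neighborhood $U$ of $O_2$, and large $p$. In both cases, put $\nu=\varepsilon^2$.

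On the ranges of $P_0,P_1,P_2$, the operator $B$ differs from the scalars $0,\nu,1$ by at most $2\rho+\tau^{-1}$. Let $\rho$ and $\tau^{-1}$ tend to zero. By compactness of $\overline U$, the first $p$ steps of (1.3), and the corresponding triples of norms, converge to those of $f$, uniformly under (A2) and (A3).

Hence there is $\rho_0>0$ such that the following holds when $\rho,\tau^{-1}\le\rho_0$. These $p$ steps are bounded by a constant, and the triple at time $p$ lies in $U$. Moreover, by (3.3),

$$\|P_3g_p\|\le\tfrac23\|P_3g_0\|,\qquad\|P_0g_p\|\ge\tfrac23\|P_0g_0\|.$$

So $g_p$ satisfies (A3) again, and all steps are bounded by induction. If instead $\tau^{-1}>\rho_0$, then (1.3) gives $t_n\le\gamma/\rho_0^2$ directly. In either case, $t_n\le\bar t$ with $\bar t$ independent of $\mu$ and $\tau$.

Decrease $\rho$ so that $2\rho\bar t\le1/2$. Skew-adjointness gives $\|(I-tB)g\|\ge\|(I-tA)g\|$. Therefore

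$$\|g_n\|\ge\|P_0g_n\|\ge(1-2\mu\bar t)^n\|P_0g_0\|\ge c\,e^{-4\bar t\mu n}\|g_0\|.$$

*Case 2: $\gamma=1$.* Here we use the classical monotonicity of successive error ratios; compare [5, 6]. Take any $\nu\in(0,\alpha)$ and any nonempty open $U$ with closure in the interior of $\Delta$. Put $e_n=A^{-1/2}g_n$. Then $\langle e_{n+1},Be_n\rangle=0$, and normality gives

$$\|e_{n+1}\|^2=\langle(I-t_{n+1}B^*)e_{n+1},e_n\rangle\le\|e_{n+2}\|\|e_n\|.$$

So $\|e_{n+1}\|/\|e_n\|$ is nondecreasing. Also $\|e_1\|^2=\|e_0\|^2-t_0\|g_0\|^2\ge(1-K\mu)\|e_0\|^2$, because $t_0$ is bounded and $\|e_0\|^2\ge\|P_0g_0\|^2/(2\mu)$. For small $\rho$, the estimate follows from $\|g_n\|\ge\sqrt\mu\|e_n\|$.

The bound on $\mathcal N(\theta)$ follows from $\kappa\le1/\mu$. ∎

**Remark 3.2.** For $\gamma\ne1$, the same proof allows arbitrary factors $\gamma_n$ in a sufficiently small neighborhood of $\gamma$.

We next show that two eigenvalues behave differently. Let $\gamma\in(0,1)$. On $z=0$, the map (2.2) describes the spectrum $\{\varepsilon^2,1\}$ and reads

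$$f(y)=a_0y-\frac{(1-a_0)(1-d_0^2)y}{y^2+d_0^2},\qquad a_0=\frac{1-\gamma}{1-\gamma\varepsilon^2},\quad d_0^2=a_0\varepsilon^2.$$

Let $J_\varepsilon=(-L\varepsilon,L\varepsilon)$, and let $\mathcal L$ transport densities under $f$ after removing their part in $J_\varepsilon$. Put

$$\varphi(y)=\frac1{1+y^2},\qquad\psi(y)=\frac{\varepsilon}{\pi(1+\varepsilon^2y^2)}.$$

**Lemma 3.4.** *There are $L,K$ such that $\sum_{n\ge0}\mathcal L^n\psi\le K\varphi/\varepsilon$ almost everywhere, for all small $\varepsilon$.*

*Proof.* Take $L$ large and put $Y_L=|f(L\varepsilon)|\asymp1/(L\varepsilon)$. A point $y$ with $|y|\le Y_L$ has two preimages $y_1,y_2$ outside $J_\varepsilon$, both on increasing branches. Its third preimage satisfies $|y_3|\le d_0/2$ and $-K_0\varepsilon^2\le y_3'<0$. Here primes denote derivatives in $y$, and $K_0$ is independent of $L$.

Vieta's formulas give $\sum y_i=y/a_0$ and $\sum\arctan y_i=\arctan y\pmod\pi$. Differentiating, we obtain

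$$\mathcal L1\ge1/a_0\ge1+\gamma,\qquad\mathcal L\varphi\le\varphi+K_0\varepsilon^2\qquad(|y|\le Y_L).$$

Set $K_2=(K_0+1)/\gamma$ and $h=\max\{\varphi-K_2\varepsilon^2,(1-\gamma/2)\varphi\}$. For large $L$, the first expression is the maximum at $y,y_1,y_2$ whenever $|y|\le Y_L$. There $h-\mathcal Lh\ge\varepsilon^2$.

If $|y|>Y_L$, only the distant preimage lies outside $J_\varepsilon$. Then $\mathcal Lh\le\mathcal L\varphi=(1-\gamma+o(1))\varphi$, and so $h-\mathcal Lh\ge\gamma\varphi/4$.

Thus $h-\mathcal Lh\ge c\varepsilon\psi$ in both regions. Apply $\mathcal L^n$, sum over $n$, and use $0<h\le\varphi$. ∎

**Theorem 3.2.** *Let $\gamma,\theta,\delta\in(0,1)$ and $d\ge2$. There is $K$ with the following property. Suppose* (A1) *holds on $\mathbb R^d$, $A$ has exactly two distinct eigenvalues, and $g_0$ is standard Gaussian. Then*

$$\mathbb P\{\mathcal N(\theta)\le K\sqrt\kappa\}\ge1-\delta$$

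*if $\tau=\infty$, or if $\tau$ is sufficiently large depending on $M,\gamma,\theta,\delta$.*

*Proof.* Let $\tau=\infty$. The identity

$$\|A^{-1/2}g_{n+1}\|^2=\|A^{-1/2}g_n\|^2-(2-\gamma)t_n\|g_n\|^2$$

handles bounded $\kappa$. So normalize the spectrum to $\{\varepsilon^2,1\}$ with $\varepsilon$ small. The initial ratio $y_0$ of the two component norms has one of finitely many densities on $(0,\infty)$, none depending on $\varepsilon$.

Say that a family of laws is *controlled* by a family of measures if, for each $\delta'>0$, removing mass $\delta'$ leaves at most a constant multiple of those measures, uniformly for small $\varepsilon$.

Choose $k$ with $(1-\gamma)^k\asymp\varepsilon$. By Lemma 2.2, $\mathcal L^k\psi$ is bounded below on each compact subset of $(0,\infty)$. It therefore controls the law of $y_0$.

By Lemma 3.4, under either $\psi$ or $\mathcal L^k\psi$, the entrance time into $J_\varepsilon$ has integral $O(1/\varepsilon)$, and the entrance point has density $O(1/\varepsilon)$. For any law controlled by one of these measures, the entrance time is thus $O(1/\varepsilon)$ in probability. Its entrance law is controlled by the uniform law on $J_\varepsilon$.

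The maps $\eta\mapsto\varepsilon f(\varepsilon\eta)$ converge in $C^1([-L,L])$ to $-\gamma\eta/(\eta^2+1-\gamma)$. Removing small neighborhoods of its two critical points shows that the image of the uniform law on $J_\varepsilon$ is controlled by $\psi$. By induction, any fixed number of visits to $J_\varepsilon$ takes time $O(1/\varepsilon)$ in probability.

The component of $g_n$ at $\varepsilon^2$ never increases in norm. Each visit multiplies it by at most $1-\gamma/(1+L^2)$, and at a visit $\|g_n\|$ is at most twice its norm. A fixed number of visits therefore gives $\|g_n\|\le\theta\|g_0\|/2$. This happens within $K\sqrt\kappa$ steps with probability at least $1-\delta/2$.

For fixed $M$, these finitely many iterates are continuous in $\tau^{-1}$ at zero. This gives the assertion for large $\tau$. ∎

## 4. Examples

Fix $\gamma\in(0,2)$. The following examples are consequences of Theorem 3.1 and involve no numerical computation.

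**Example 4.1.** Let $A_0$ be any symmetric positive definite matrix with $\|A_0\|=1$. Choose $\alpha$ so that its eigenvalues other than $1$ lie in $[\alpha,1-\alpha]$, and put

$$A=\operatorname{diag}(\mu,\nu,A_0),\qquad 0<\mu\le\rho.$$

Relaxed steepest descent needs $\Omega(\kappa\log(c/\theta))$ iterations on an open cone of initial gradients that does not depend on $\mu$. The choice $A_0=(1)$ gives dimension three. Taking eigenvalues in the interiors of the intervals in (A2) gives open sets of such matrices in every dimension $d\ge3$.

**Example 4.2.** Choose positive weights $w_0,\dots,w_3$ with sum one such that $\|P_ig_0\|^2=w_i$ satisfies (A3). For large even $d$, choose a skew-symmetric $M$ for which $-M^2$ satisfies (A2) and has $w_id+O(1)$ eigenvalues in $I_i$. Let $x_0=0$ and let $q$ be standard Gaussian.

Chi-square concentration shows that (A3) holds with probability at least $1-Ke^{-cd}$, uniformly in $\mu$. On this event, (1.2) needs $\Omega(\kappa\log(c/\theta))$ iterations, simultaneously for all $\tau>0$ and all $\theta<c$.

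**Example 4.3.** On the same problems, replace $\gamma\beta_n$ by numbers given in advance, following the proposal in [4] and using the classical steps of [7].

Put $m=\lceil\mu^{-1/2}\rceil$, and repeat periodically the reciprocals $\hat t_n$ of the $m$ Chebyshev roots on $[\mu,1]$. Over one period, $|\prod(1-\hat t_n\lambda)|\le2e^{-2}$ on $[\mu,1]$. Use $\hat t_n/\tau^2$ in place of $\gamma\beta_n$.

For $\tau$ large in terms of $\mu$, these numbers lie in $(0,1)$, and $\prod(I-\hat t_n(A+\tau^{-1}M))$ has norm at most $1/2$ over each period. Hence $O(\sqrt\kappa\log(2/\theta))$ iterations suffice. For small $\theta$, this improves on Example 4.2 by a factor of order $\sqrt\kappa$.

## 5. Conclusions

For every constant relaxation factor, the self-adaptive projection and contraction method and relaxed steepest descent retain the unaccelerated order $\kappa$ on open sets of linear problems and starting points. Thus the gains observed for $\gamma<1$ cannot be turned into a better order in $\kappa$ valid for all matrices and almost all starting points. With two eigenvalues and large $\tau$, the order $\sqrt\kappa$ does hold in probability at fixed accuracy.

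The constants in Theorem 3.1 are not explicit, and the admissible interval around $\nu$ may be very narrow. The theorem is therefore compatible with the reported experiments. It remains open whether a constant $\gamma<1$ gives acceleration for most spectra with three or more eigenvalues.
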